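\documentclass{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}

\def\E{\mathbb{E}}
\def\prior{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Bayes Risk Improvement\\ in Off-Policy Evaluation of Slate Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We revisit off-policy evaluation for slate bandits with a factorized logging policy. Vlassis, Amat Gil and Chandrashekar (2021) showed that a control variate reduces the Bayes risk of the pseudoinverse estimator, by an amount proportional to the arithmetic mean minus the harmonic mean of the slot-level divergences. We prove their theorem with one orthogonal decomposition of the estimation error and one expansion of a square. The proof computes neither the variance of the estimator nor its covariance with the control variate, and it uses no inequality between means. It covers real-valued rewards and vanishing divergences. It also shows that the harmonic mean is exactly the cost of requiring the control variate weights to sum to zero.
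\end{abstract}

\section{Introduction}

A recommender system often shows a page with several slots and records one reward for the whole page. Off-policy evaluation uses such records to estimate the value of a different policy for filling the slots. Importance weighting of whole slates is usually too noisy for this purpose, and the pseudoinverse (PI) estimator of \citet{swaminathan2017} replaces it, when slots are logged independently, by a sum of slot-level weights.

\citet{vlassis2021a} modified PI by a control variate, called the result PI++, and determined its exact gain in Bayes risk. Theirs is the only proof of this theorem that we know. The closest later work is that of \citet{vlassis2021b}, who use centered slot-level weights as control variates, a parametrization that we borrow. They minimize the variance for a fixed reward model, in terms of mixed moments of the reward and the weights. To reach the theorem along that route, one must still average those moments over the prior and solve a constrained minimization. Related variance calculations for additive baselines appear in \citet{gupta2024} and \citet{jeunen2026}.

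These analyses begin with the variance under a fixed reward model. We instead treat the reward model as random from the start, and center the rewards at their prior mean. The estimation error then becomes a sum of orthogonal terms, from which the risk can be read off. Both of our tools are classical. Centering at a model mean underlies the difference estimators and anticipated variances of survey sampling \citep{godambe1965,cassel1976,isaki1982}, and our last step is inverse-variance weighting \citep[see][]{cochran1954}. The theorem and the PI++ weights are due to \citet{vlassis2021a}. Our contribution is the shorter proof, which relies on no cited result.

\section{Notation and setup}

A slate $a=(a^1,\ldots,a^K)$ has $K$ slots, each with finitely many actions. Given a reward model, the observations $(x_i,a_i,r_i)$, $i=1,\ldots,n$, are i.i.d. The context $x_i$ has a fixed distribution, the slate $a_i$ is drawn from a factorized logging policy
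\[
\mu(a|x)=\prod_{k=1}^K \mu_k(a^k|x),
\]
and the reward $r_i$ has conditional mean $p(a_i,x_i)$. Rewards may be Bernoulli or real-valued, and $p$ need not be additive over slots.

The estimand is the value $v_\pi=\E_\pi[p(A,X)]$ of a target policy $\pi$, where $X$ is a context and $A\sim\pi(\cdot|X)$. The target need not factorize, and we write $\pi_k$ for its marginal on slot $k$. As usual, $\pi$ is absolutely continuous with respect to $\mu$, and hence so is each $\pi_k$ with respect to $\mu_k$.

\section{A family of estimators}

\citet{vlassis2021a} work with the estimators
\begin{align}
\label{family}
t=\frac1n\sum_{i=1}^n (r_i\,g_i-f_i),
\end{align}
where $g_i$ and $f_i$ are fixed functions of $(a_i,x_i)$. Put
\[
Y_{ik}=\frac{\pi_k(a_i^k|x_i)}{\mu_k(a_i^k|x_i)},\qquad Z_{ik}=Y_{ik}-1 .
\]
For $w\in\mathbb{R}^K$, let $t_w$ be the member of \eqref{family} with
\begin{align}
\label{tw}
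g_i=1+\sum_k Z_{ik},\qquad f_i=\sum_k w_k Z_{ik}.
\end{align}
Then $t_0$ is PI. The original paper optimizes over the control variates $f_i=\sum_k w_kY_{ik}$ subject to $\sum_k w_k=0$. These give exactly the estimators $t_w$ with $\sum_k w_k=0$.

\section{Bayes risk}

Let $\prior$ be a prior over reward models. As in the original theorem, the prior mean of $p(a,x)$ is a constant $\bar P$. We draw the reward model from $\prior$ and then draw the data, and \emph{from now on $\E$ averages over both draws}. The Bayes risk of an estimator is
\[
\rho(t)=\E\big[(t-v_\pi)^2\big].
\]

We take the quantities in the theorem to be finite. Precisely, the slot-level $\chi^2$-divergences
\[
\alpha_k=\E[Z_{ik}^2]
\]
are finite, $\rho(t_0)$ is finite, and the absolute reward has finite prior-averaged mean under both policies. For bounded rewards, including Bernoulli rewards, the first condition implies the other two.

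Let $S=(x_i,a_i)_{i=1}^n$ collect the logged contexts and slates. Since $S$ is independent of the reward model, conditioning on it leaves every $p(a,x)$ with mean $\bar P$. The reward $r_i$ has conditional mean $p(a_i,x_i)$, and $v_\pi$ is an average of values of $p$, so
\begin{align}
\label{means}
\E[r_i\,|\,S]=\E[v_\pi\,|\,S]=\bar P .
\end{align}
This is the only moment of the rewards that we evaluate.

\section{Additive estimators}

The risk of $t_w$ is a constant plus a weighted squared distance from $w$ to $(\bar P,\ldots,\bar P)$.

\begin{lemma}
\label{lem}
There is a finite constant $C$ such that, for all $w\in\mathbb{R}^K$,
\begin{align}
\label{risk}
n\,\rho(t_w)=C+\sum_k \alpha_k\,(\bar P-w_k)^2 .
\end{align}
\end{lemma}

\begin{proof}
Writing $r_i=(r_i-\bar P)+\bar P$ and using \eqref{tw}, we have
\begin{align}
\label{split}
t_w-v_\pi=\underbrace{\frac1n\sum_i (r_i-\bar P)\,g_i-(v_\pi-\bar P)}_{\varepsilon}
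\;+\;\frac1n\sum_{i,k}(\bar P-w_k)\,Z_{ik}.
\end{align}
The term $\varepsilon$ does not involve $w$, and the case $w=0$ shows that it is square integrable. By \eqref{means} it has mean zero given $S$, so it is orthogonal to every $Z_{ik}$. The $Z_{ik}$ are also orthogonal to one another: given the contexts they are independent, because $\mu$ factorizes, and they have mean $\sum_b\pi_k(b|x_i)-1=0$, by absolute continuity. Taking the mean square of \eqref{split} gives \eqref{risk} with $C=n\,\E[\varepsilon^2]$.
\end{proof}

Let $M=\frac1K\sum_k\alpha_k$ and $H=K/\sum_k\alpha_k^{-1}$ be the arithmetic and harmonic means of the divergences, and put $c_k=H/\alpha_k$. (If some $\alpha_j$ vanishes, then $H=0$; take $c_j=K$ for one such $j$, and $c_k=0$ for $k\ne j$.) In either case,
\begin{align}
\label{c}
\alpha_kc_k=H\quad\text{for all }k,\qquad \sum_k c_k=K .
\end{align}
PI++ is the estimator $t_{w^*}$ with weights $w_k^*=\bar P(1-c_k)$, which sum to zero.

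\begin{theorem}[\citealp{vlassis2021a}]
\label{main}
PI++ minimizes the Bayes risk among the estimators $t_w$ with $\sum_k w_k=0$. For every sample size $n$, its improvement over PI is
\begin{align}
\label{gain}
n\,\big(\rho(t_0)-\rho(t_{w^*})\big)=\bar P^2K(M-H)\ge 0 .
\end{align}
\end{theorem}

\begin{proof}
Let $\sum_k w_k=0$. Squaring $\bar P-w_k=\bar Pc_k+(w_k^*-w_k)$ and using \eqref{c} gives
\begin{align}
\label{square}
\sum_k\alpha_k(\bar P-w_k)^2
=\bar P^2KH+2\bar PH\underbrace{\sum_k(w_k^*-w_k)}_{=0}+\sum_k\alpha_k(w_k^*-w_k)^2 .
\end{align}
Thus the left side attains its minimum $\bar P^2KH$ at $w^*$. At the feasible point $w=0$ it equals $\bar P^2KM$. Both claims now follow from \eqref{risk}.
\end{proof}

The original statement leaves the factor $n$ implicit, but its derivation uses the same scale $n\rho$. Setting $w=0$ in \eqref{square} shows that the gain is $\sum_k\alpha_k(w_k^*)^2$. Since $\alpha_kw_k^*=\bar P(\alpha_k-H)$, the gain is strictly positive unless $\bar P=0$ or all the divergences are equal.

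For comparison, the original proof first derives a four-term variance formula for Bernoulli rewards and averages it over the prior. It obtains the moments of the slot weights from the laws of total variance and covariance, and then computes the second moment of the control variate and its mixed moment with $g_i$. It ends with a constrained quadratic program, whose solution is left to the reader to verify, and the inequality between means. Of these steps, the proof above keeps the orthogonality of the slot weights and reduces the optimization to \eqref{square}. The variance formula and the mixed moment disappear because all dependence on the rewards lies in $\varepsilon$, whose mean square cancels without being computed. The sign in \eqref{gain} holds because PI is itself a competitor. Any bias of PI is included in $\varepsilon$ and needs no separate argument.

The following remarks are not needed for the theorem.

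\paragraph{The role of the harmonic mean.}
Without the zero-sum constraint, \eqref{risk} is minimized by $w_k=\bar P$ for all $k$. The resulting estimator is
\[
t^\circ=\bar P+\frac1n\sum_i(r_i-\bar P)\,g_i ,
\]
which is the single control variate estimator of \citet{vlassis2021b} with coefficient $\bar P$. Its gain over PI is $\bar P^2KM$, so the constraint costs exactly $\bar P^2KH$. No choice of $f$ does better with this $g$, even one that is nonadditive or adds bias. Indeed, $t^\circ-v_\pi=\varepsilon$, and any such competitor has the form $t^\circ+h(S)$. Its risk is $\E[\varepsilon^2]+\E[h(S)^2]$, because $\E[\varepsilon\,|\,S]=0$.

\paragraph{Other intercepts.}
The original derivation allows any constant term in $g_i$. Adding $\gamma$ to $g_i$ adds $\frac{\gamma}{n}\sum_i r_i$ to $\varepsilon$. Then $\E[\varepsilon\,|\,S]=\gamma\bar P$ is constant, so $\varepsilon$ remains orthogonal to the centered variables $Z_{ik}$. Lemma~\ref{lem} and Theorem~\ref{main} therefore hold for every such base estimator of finite risk.

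\paragraph{A misspecified prior mean.}
Suppose that the weights are $w_k=P'(1-c_k)$ for a guess $P'$ of $\bar P$. By \eqref{c}, both $\sum_k\alpha_k(1-c_k)$ and $\sum_k\alpha_k(1-c_k)^2$ equal $K(M-H)$. Hence \eqref{risk} gives the gain $P'(2\bar P-P')\,K(M-H)$, in agreement with \citet{vlassis2021a}.

\section{Conclusions}

Centering the rewards at their prior mean splits the error of $t_w$ into orthogonal terms. The part of the scaled risk that a control variate can remove equals $\bar P^2KM$ for PI and $\bar P^2KH$ for PI++, and the theorem of \citet{vlassis2021a} is the comparison of these two numbers. Dropping the zero-sum constraint removes this part entirely. Any further improvement within the family \eqref{family} must therefore come from changing $g$.

\end{document}
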